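# Moral Hazard, Drift Ambiguity, and Private Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal hires an agent in continuous time and knows only an interval of possible drifts for each action. Within these intervals the technology may depend on the past in any way, and the agent may privately learn about it and experiment with it. Wages are bounded, non-negative functions of the output history, and effort costs satisfy a convexity condition. At every discount rate, we give an exact dual formula for the profit that a contract guarantees. We then compute the limit of the best guarantee as the parties become patient. It is the first-best profit after the agent is conceded a minimum value, which is strictly positive however small the ambiguity. The limit is approached by flat salaries without bonuses, supported by small irreversible sanctions. When the agent's outside option is zero, two further results hold. Contracts that are optimal for the least productive technology guarantee nothing in the limit. If utility is differentiable and strictly concave, no bounded number of wage levels approaches the best guarantee.

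## 1. Introduction

An employer who understands a job imprecisely can expect her employee to come to understand it better. He tries methods, sees what works, and may find a cheaper way to deliver what she asks. She cannot say which discoveries are possible or how likely they are. What profit can she secure, and with what contract?

Dumav (2021) introduces action-dependent drift ambiguity into the model of Sannikov (2008). His parties have stationary perceptions and evaluate contracts by their worst cases. He concludes that both act on the lower envelope of the drift sets, so that the optimal contract looks like the Bayesian contract for the least productive technology. He leaves open two questions: what happens when the parties can experiment, and what kind of imprecision leads to simple dynamic contracts.

This paper addresses both questions when it is the agent who experiments. We keep the drift sets, and we let the principal guard against every technology and learning process consistent with them. She commits to one output-contingent contract, with bounded non-negative wages. The results assume convexity of two cost functions, a condition that holds for proportional ambiguity and power costs.

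The difficulty is that such an agent can have arbitrarily rich private information. We proceed in two steps.

The first step holds at every discount rate. The only restriction on the agent's behavior is that, after each history, he does at least as well as a maxmin agent would. This gives an exact formula for the guarantee of any contract in terms of two processes: the maxmin continuation value and a multiplier that can only rise (Theorem 1).

The second step solves the patient limit (Theorem 2). Let $g(m)$ be the effort cost of expected output $m$ under the least productive technology. Let $D(m)$ be the part of this cost saved under the most productive one. If the agent has utility $u$ and no outside option, the best guarantee converges to

$$
J^*=\sup_{m(\cdot)}\int_0^\infty e^{-s}\Big[m(s)-u^{-1}\Big(g(m(s))+\int_s^\infty D(m(t))\,dt\Big)\Big]ds .
$$

No contract exceeds this number at any discount rate. It is approached by a ladder of ranks, each with a flat salary and an output quota. Exceeding the quota earns no bonus, and falling far enough behind it costs one rank permanently.

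Private experimentation changes the conclusions of the stationary model in three ways.

- Patience does not deliver the first-best profit, even for the least productive technology. In a risk-neutral example, one percent ambiguity about productivity costs almost ten percent of that profit.
- The upper envelope of the drift sets matters. With no outside option, contracts designed for the lower envelope guarantee nothing in the limit (Proposition 3).
- Near-optimal contracts need many wage levels when the outside option is low and utility is differentiable and strictly concave. One salary and a threat of dismissal suffice when the technology is known, but here no bounded number of levels does (Theorem 3).

### Related Literature

The drift sets and the maxmin continuation value come from Dumav (2021), who builds on Chen and Epstein (2002). Miao and Rivera (2016) and Mastrolia and Possamaï (2018) also study continuous-time contracts under ambiguity. In these papers the principal knows how the agent evaluates a contract. Prat and Jovanovic (2014) and DeMarzo and Sannikov (2017) allow learning under a known Gaussian prior.

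The criterion is that of Carroll (2015), whose static analysis bounds the principal's payoff by an affine function of the agent's. Theorem 1 is a dynamic form of this idea. Antić (2021) and Dumav and Khan (2018) study static problems in which the principal has partial information about the technology.

Three dynamic papers are closest. Chassang (2013) allows very general learning and approximates the performance of linear contracts under limited liability. Liu (2026) finds linear contracts optimal when the principal explores through a sequence of short-lived agents. Durandard, Vaidya and Xu (2025) obtain debt-like contracts for an agent who searches among partly unknown projects. To our knowledge, the best long-run guarantee against a long-lived, risk-averse, privately learning agent has not been determined before.

Several ingredients are classical. Flat pay with statistical review appears in Radner (1985) and Fuchs (2007), and graded penalties in Stigler (1970). The function $D$ and its convexity parallel the information rent in Laffont and Tirole (1986). Cumulative multipliers on continuation constraints are familiar from Marcet and Marimon (2019). Our environments punish departures from a plan in the manner of Abreu (1988).

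## 2. A model of dynamic moral hazard with private learning

The agent chooses effort $a\in[0,\bar a]$ at cost $h(a)$, where $h$ is continuous and strictly increasing and $h(0)=0$. His utility of consumption $u:\mathbb R_+\to\mathbb R_+$ is continuous, concave, strictly increasing and unbounded, with $u(0)=0$. Write $C=u^{-1}$. The principal is risk neutral, and both parties discount at rate $r>0$.

The principal knows the volatility $\sigma>0$ of output. About its drift she knows only that effort $a$ produces a value in $[a-\kappa(a),a+\kappa(a)]$.

**Definition 1.** An *environment* consists of a filtration $(\mathcal G_t)$ describing the agent's information, a continuous adapted output process $X$ with $X_0=0$, and a law $P^a$ for each progressively measurable effort plan $a$. The laws satisfy two conditions.

- **(E.1)** Under $P^a$, $dX_t=\mu^a_t\,dt+\sigma\,dB^a_t$, where $B^a$ is a $(\mathcal G_t)$-Brownian motion, $\mu^a$ is progressively measurable, and $|\mu^a_t-a_t|\le\kappa(a_t)$.
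- **(E.2)** If two plans coincide before a bounded stopping time $\tau$, their laws agree on $\mathcal G_\tau$.

The laws need only be specified consistently on each $\mathcal G_T$ with $T<\infty$. Infinite-horizon expectations are limits of finite-horizon ones, and a term discounted by $e^{-r\tau}$ is zero when $\tau=\infty$.

The definition covers hidden parameters, private signals, learning by doing and experimentation. If the agent does not observe the true drift, $\mu^a_t$ is his estimate of it, which lies in the same interval. The *lower environment* is the one in which he observes only output and $\mu^a_t=a_t-\kappa(a_t)$.

### 2.1. Contracting problem

A *contract* $c$ is a bounded, non-negative, progressively measurable functional of the output history. The bound may depend on the contract. The payoffs of the agent and the principal are

$$
U(a)=\mathbb E^a\!\int_0^\infty re^{-rt}\big(u(c_t)-h(a_t)\big)dt,
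\qquad
\Pi(a)=\mathbb E^a\!\int_0^\infty re^{-rt}(\mu^a_t-c_t)\,dt .
$$

A plan is *$\eta$-optimal* if it maximizes $U$ to within $\eta$. Since optimal plans need not exist, we define the *guarantee* of $c$ as

$$
G_r(c)=\inf_{\text{environments}}\ \sup_{\eta>0}\ \inf\{\Pi(a): a\text{ is }\eta\text{-optimal}\}.
$$

Let $W_0(c)$ be the infimum of $\sup_aU(a)$ over environments. Given an outside option $\hat W\ge0$, the principal's value is

$$
F_r(\hat W)=\sup\{G_r(c):W_0(c)\ge\hat W\}. \tag{P}
$$

We maintain four assumptions. The first two concern the drift sets.

- **(A.1)** $\kappa$ is continuous, $\kappa(0)=0$, and $\kappa(a)>0$ for $a>0$.
- **(A.2)** $a-\kappa(a)$ is strictly increasing.

Put $\bar m=\bar a-\kappa(\bar a)$ and $M=\max_a(a+\kappa(a))$. For $m\in[0,\bar m]$, let $a(m)$ solve $a-\kappa(a)=m$. For $\mu\in[0,M]$, let $\hat a(\mu)$ be the smallest solution of $a+\kappa(a)=\mu$. Define

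$$
g(m)=h(a(m)),\qquad \hat g(\mu)=h(\hat a(\mu)),\qquad D(m)=g(m)-\hat g(m).
$$

Then $D(0)=0$ and $D(m)>0$ for $m>0$. In every environment, $h(a_t)\ge\hat g(\mu_t^a)$. The first-best profit for the lower envelope, when the agent receives $W$, is

$$
\overline F(W)=\max_{m\in[0,\bar m]}\{m-C(W+g(m))\}.
$$

This function is continuous and strictly decreasing. The remaining assumptions are:

- **(A.3)** $\hat g$ and $D$ are convex and Lipschitz.
- **(A.4)** $\overline F(0)>0$.

### Discussion of Assumptions

Assumptions (A.1) and (A.2) correspond to Dumav's first two assumptions, and (A.4) says that there are gains from trade. Assumption (A.3) implies that $g$ is convex and that $D$ is strictly increasing. It holds when $\kappa(a)=\phi a$ with $0<\phi<1$ and $h$ is proportional to $a^p$ with $p\ge1$.

Both payoffs are computed under the same law. The agent may therefore be uncertain about the technology, but his model is not misspecified.

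### 2.2. The agent's guaranteed value

Let $H(y)=\max_{m\in[0,\bar m]}\{ym-g(m)\}$. This function is non-negative and Lipschitz.

**Proposition 1.** *For every contract there are progressively measurable functionals $W$ and $Y$ of output, with $W$ bounded, continuous and non-negative, such that*

$$
dW_t=r\big(W_t-u(c_t)-H(Y_t)\big)dt+rY_t\,dX_t . \tag{2.1}
$$

*The quantity $\mathbb E^a\int_t^{t+1}Y_s^2\,ds$ is bounded uniformly over dates, environments and plans. With $\rho_t=Y_t\mu^a_t-h(a_t)-H(Y_t)$, the agent's continuation payoff at $t$ is*

$$
W_t+\mathbb E^a_t\int_t^\infty re^{-r(s-t)}\rho_s\,ds. \tag{2.2}
$$

Let $m_t$ be the largest maximizer in $H(Y_t)$, and call $a(m_t)$ the *safe plan*. This plan has $\rho\ge0$ in every environment. Indeed, if $Y_t>0$ its drift is at least $m_t$, and if $Y_t\le0$ its effort and drift are zero. In the lower environment every plan has $\rho\le0$. Thus $W$ is the agent's maxmin continuation value, and its initial value is $W_0(c)$.

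The agent can switch to the safe plan at any stopping time $\tau$. By (E.2), every $\eta$-optimal plan therefore satisfies

$$
\mathbb E^a\int_\tau^\infty re^{-rt}\rho_t\,dt\ge-\eta . \tag{2.3}
$$

## 3. Basic Properties of Guarantees

### 3.1. The guarantee at a fixed discount rate

For a $[0,M]$-valued progressively measurable functional $\mu$ of output, let $\mathbb E^\mu$ denote expectation when output has drift $\mu$. Put

$$
\hat\rho_t(\mu)=Y_t\mu_t-\hat g(\mu_t)-H(Y_t).
$$

Let $\Lambda$ be the set of bounded, non-negative, right-continuous, non-decreasing processes adapted to output.

**Theorem 1.** *Under (A.1)–(A.4), for every $r>0$ and every contract $c$,*

$$
G_r(c)=\sup_{\lambda\in\Lambda}\ \min_\mu\ \mathbb E^\mu\int_0^\infty re^{-rt}\big[\mu_t-c_t-\lambda_t\hat\rho_t(\mu)\big]dt . \tag{3.1}
$$

The agent's beliefs and information do not appear in (3.1). Problem (P) becomes a control problem under ordinary drift ambiguity, with the two state variables $W$ and $\lambda$. The second is the cumulative multiplier on the constraints (2.3), so it cannot fall. The irreversible sanctions of Section 4 reflect this monotonicity.

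### 3.2. A deterministic problem

For a measurable path $m:[0,\infty)\to[0,\bar m]$, write $w(s)=\int_s^\infty D(m(t))\,dt$. For $W\ge0$ define

$$
J(W)=\sup\Big\{\int_0^\infty e^{-s}\big[m(s)-C\big(w(s)+g(m(s))\big)\big]ds\ :\ w(0)\le W\Big\},
$$

and let $J^*=\sup_WJ(W)$. For $\lambda\ge0$ define the virtual profit

$$
\Phi(W,\lambda)=\max_{m\in[0,\bar m]}\{m-C(W+g(m))-\lambda D(m)\}.
$$

**Proposition 2.** *The function $J$ is continuous, concave and non-decreasing, with $J(0)=0$. At every $W>0$ where it is differentiable,*

$$
J(W)\ge\Phi(W,J'(W)),\quad\text{with equality if }J'(W)>0. \tag{3.2}
$$

*There is $W^*\in(0,\infty)$ such that $J$ is strictly increasing on $[0,W^*]$ and constant afterwards. Moreover, $J^*=\overline F(W^*)$.*

The following intuition explains why (3.2) describes a guarantee. By neglecting his work, the agent lowers his guaranteed value by $dW$. He is willing to do so if he has a chance $dW/D(m)$ of finding a method that saves $D(m)$ forever. The principal earns $m-C(W+g(m))$ if he succeeds, and her guarantee at $W-dW$ if he fails. The slope of her guarantee is then at most $(m-C(W+g(m))-J)/D(m)$. Choosing $m$ optimally gives (3.2).

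## 4. Flat Salaries and Ambiguity

**Definition 2.** A *ladder* has ranks $n,\dots,1$, salaries $c_k$, quotas $z_k$ and an allowance $b>0$. The agent enters rank $n$ at time $\tau_n=0$. After entering rank $k$ at $\tau_k$, he is paid $c_k$ until

$$
\tau_{k-1}=\inf\{t\ge\tau_k: X_t-X_{\tau_k}\le z_k(t-\tau_k)-b\}.
$$

He then moves to rank $k-1$. From $\tau_0$ on he is paid nothing.

**Theorem 2.** *Assume (A.1)–(A.4), and let $\varepsilon>0$.*

*(a) For every $r>0$ and every contract $c$, there is an environment in which optimal plans exist and all of them satisfy*

$$
\Pi(a)\le\min\{J(W_0(c)),\overline F(W_0(c))\}+\varepsilon .
$$

*(b) For every $W>0$ there is a ladder $c$ such that, for all sufficiently small $r$,*

$$
W_0(c)\ge W\quad\text{and}\quad G_r(c)\ge\min\{J(W),\overline F(W)\}-\varepsilon .
$$

*Consequently $F_r(\hat W)\le\overline F(\max\{\hat W,W^*\})$ for every $r$, and*

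$$
\lim_{r\to0}F_r(\hat W)=\overline F\big(\max\{\hat W,W^*\}\big).
$$

Ambiguity thus acts like an outside option of $W^*$. The limit does not depend on $\sigma$. It does not depend on tie-breaking either, since both parts cover all optimal plans. Holding $g$ fixed, a larger $D$ weakly lowers $J^*$ and hence weakly raises $W^*$.

The ladder is read off from $J$. A rank that guarantees the agent $w<W^*$ asks for approximately the output $m$ that attains $\Phi(w,J'(w))$. It pays approximately $C(w+g(m))$.

### 4.1. Closed forms

Suppose $u(c)=c$. Exchanging the order of integration in $J$, maximizing pointwise and setting $x=e^{-s}$ gives

$$
J^*=\int_0^1\max_m\Big\{m-g(m)-\frac{1-x}{x}D(m)\Big\}dx .
$$

Truncating the pointwise maximizer at large $s$ keeps $w(0)$ finite at an arbitrarily small loss.

Now let $\kappa(a)=\phi a$. If $h$ is linear, put $S=\bar m-h(\bar a)$ and $d=2\phi h(\bar a)/(1+\phi)$. Then

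$$
W^*=d\log(1+S/d),\qquad J^*=S-W^* .
$$

If $h(a)=a^2/2$ and $\bar a\ge1$, put $\delta=4\phi/(1+\phi)^2$. Then

$$
\frac{J^*}{\overline F(0)}=\frac1{1-\delta}-\frac{\delta\log(1/\delta)}{(1-\delta)^2}.
$$

This ratio is about $0.90$ at $\phi=0.01$ and $0.68$ at $\phi=0.1$. In both examples the loss is of order $\phi\log(1/\phi)$, so the marginal cost of ambiguity is infinite at zero.

### 4.2. Contracts designed for the lower envelope

Let $B_r$ be the supremum of $\Pi$ over contracts and optimal plans in the lower environment, with outside option zero. This is the Bayesian benchmark to which the stationary analysis points.

**Proposition 3.** *Under (A.1)–(A.4), $B_r\to\overline F(0)$ as $r\to0$, and one-rank ladders approach this limit. If contracts $c^r$ earn $B_r-o(1)$ in the lower environment, then*

$$
\limsup_{r\to0}G_r(c^r)\le0<J^* .
$$

Such contracts leave the agent almost no rent. A remote prospect of a discovery is then enough to make him risk his job.

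### 4.3. The number of wage levels

**Theorem 3.** *Assume (A.1)–(A.4), and let $u$ be strictly concave and differentiable on $(0,\infty)$. For every $n$ there is $\Delta_n>0$ such that, at every discount rate, each contract whose wage takes at most $n$ values has $G_r(c)\le J^*-\Delta_n$.*

The result allows any rule for moving between wage levels. When $\hat W\le W^*$, the number of levels must therefore diverge along every sequence of contracts that approaches the limit in Theorem 2.

## 5. Concluding Remarks

A principal who fears that her agent may privately master the technology must leave him something to lose. In the patient limit she can do no better than to pay a flat salary and withdraw his rent in small, permanent steps. This gives a worst-case rationale for pay that is insensitive to ordinary fluctuations in performance.

Ladders are shown to be asymptotically optimal. We do not claim that they are the only such contracts, or that they are optimal at a fixed discount rate, where we have reduced the problem to (3.1) without solving it. The upper bound uses technologies that depend on past actions, and a smaller class could permit a better guarantee. We have also excluded menus and secret randomization, the second of which helps in static problems (Kambhampati, 2023).

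# APPENDICES

## Environments that support a given drift

Fix a contract. Take a filtered probability space, satisfying the usual conditions, on which $X/\sigma$ is a Brownian motion under $P$. Let $\mu^\circ$ be a progressively measurable process with values in $[0,M]$, and let $P^\circ$ be the law obtained from it by Girsanov's theorem. Put $a^\circ=\hat a(\mu^\circ)$, and let $R$ be the right-continuous version of

$$
R_t=\mathbb E^\circ_t\int_t^\infty re^{-r(s-t)}\hat\rho_s(\mu^\circ)\,ds .
$$

For any plan $a$, set

$$
\mu^a_t=\begin{cases}\mu^\circ_t&\text{if }a_t=a^\circ_t\text{ and }\int_0^t1\{a_s\ne a^\circ_s\}\,ds=0,\\ a_t-\kappa(a_t)&\text{otherwise.}\end{cases}
$$

The corresponding Girsanov laws satisfy (E.1) and (E.2). Let $\zeta=\inf\{t:\int_0^t1\{a_s\ne a_s^\circ\}ds>0\}$.

**Lemma 1.** *If $R\ge0$, then $a^\circ$ is optimal in this environment. Every optimal plan has $R_\zeta=0$ on $\{\zeta<\infty\}$ and $\rho_t=0$ for almost every $t>\zeta$.*

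*Proof.* Up to $\zeta$, the laws $P^a$ and $P^\circ$ agree and $\rho=\hat\rho(\mu^\circ)$ almost everywhere. By (2.2),

$$
U(a)=U(a^\circ)-\mathbb E^\circ[e^{-r\zeta}R_\zeta]+\mathbb E^a\int_\zeta^\infty re^{-rt}\rho_t\,dt .
$$

After $\zeta$ the drift lies on the lower envelope, so $\rho\le0$. Both claims follow. ∎

## Proofs of the Results in Sections 2–4

### Proof of Proposition 1

We use the following result of Briand and Hu (1998). Consider a scalar infinite-horizon Brownian backward equation. Suppose its driver is Lipschitz, is bounded at the origin, and decreases in the value variable at a rate bounded away from zero. Then it has a solution whose first component is bounded and continuous and whose second is square integrable on bounded time intervals.

Apply this to the driver $-r\big(W-u(c_t)-H(Z/(r\sigma))\big)$, with $X/\sigma$ as the Brownian motion, and put $Y=Z/(r\sigma)$. This gives (2.1). Drifts are bounded, so in every environment the law of $X/\sigma$ is locally equivalent to Wiener measure. Hence (2.1) holds under every $P^a$.

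Under $P^a$, the drift of $W$ is bounded in absolute value by a constant times $1+|Y|$. Itô's formula for $W^2$ gives

$$
r^2\sigma^2\,\mathbb E^a\!\int_t^{t+1}Y_s^2\,ds\le K+K\,\mathbb E^a\!\int_t^{t+1}|Y_s|\,ds
$$

for the localized integrals, with $K$ independent of the date, environment and plan. The Cauchy–Schwarz inequality and monotone convergence give the uniform bound.

Integrating

$$
d(e^{-rt}W_t)=re^{-rt}\big(\rho_t-u(c_t)+h(a_t)\big)dt+r\sigma e^{-rt}Y_t\,dB^a_t
$$

now yields (2.2). In the lower environment, zero effort has a non-negative continuation payoff and $\rho\le0$. Therefore $W\ge0$. ∎

### Proof of Theorem 1

Write $\mathcal L(\mu,\lambda)$ for the expectation in (3.1), and let $G'=\sup_\lambda\inf_\mu\mathcal L(\mu,\lambda)$.

**Step 1.** $G_r(c)\ge G'$.

Take an environment, an $\eta$-optimal plan $a$, and $\lambda\in\Lambda$ bounded by $\bar\lambda$. With $\tau_x=\inf\{t:\lambda_t\ge x\}$, we have $\lambda_t=\int_0^{\bar\lambda}1\{\tau_x\le t\}\,dx$. Apply (2.3) at $\tau_x$ and integrate over $x$. Since $\rho\le\hat\rho(\mu^a)$, this gives

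$$
\Pi(a)\ge\mathbb E^a\int_0^\infty re^{-rt}\big[\mu^a_t-c_t-\lambda_t\hat\rho_t(\mu^a)\big]dt-\bar\lambda\eta .
$$

Let $\tilde\mu$ be the projection of $\mu^a$ on the output filtration. The integrand is convex in $\mu^a_t$, and its other ingredients depend only on output. Replacing $\mu^a$ by $\tilde\mu$ therefore weakly lowers the expectation.

By Lévy's characterization, $(X-\int\tilde\mu\,dt)/\sigma$ is a Brownian motion in the output filtration. By Girsanov's theorem, $X$ then has the law associated with the bounded drift $\tilde\mu$. Thus $\Pi(a)\ge\mathcal L(\tilde\mu,\lambda)-\bar\lambda\eta$. Letting $\eta\to0$ proves the step. In particular, $G'\le M$.

**Step 2.** The supremum and the minimum can be exchanged.

Let $P$ be the driftless law and $L$ the density process of the drift $\mu$. Put $N=L\mu$. The pairs $(L,N)$ that arise are exactly the progressively measurable solutions of

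$$
L_t=1+\sigma^{-2}\int_0^tN_s\,dX_s,\qquad 0\le N\le ML .
$$

They satisfy $\mathbb E L_t^2\le e^{M^2t/\sigma^2}$. For $\beta>M^2/\sigma^2$, they form a bounded convex subset of $L^2(e^{-\beta t}dt\otimes P)^2$. It is closed by the Itô isometry, and hence weakly compact. In these variables,

$$
\mathcal L=\mathbb E\int_0^\infty re^{-rt}\Big[N_t-c_tL_t-\lambda_t\big(Y_tN_t-H(Y_t)L_t\big)+\lambda_tL_t\,\hat g(N_t/L_t)\Big]dt .
$$

The function $L\hat g(N/L)$ is convex and Lipschitz on the cone $0\le N\le ML$. The integral truncated at $T$ is therefore convex and norm continuous. By Proposition 1, the truncation error vanishes uniformly in $\mu$ as $T\to\infty$. So $\mathcal L$ is convex and weakly lower semicontinuous in $(L,N)$. It is affine in $\lambda$.

Fan's (1953) minimax theorem permits the exchange for a function that is convex and lower semicontinuous on a compact convex set, and concave in a second variable ranging over a convex set. It yields a drift $\mu^\circ$ with $\sup_\lambda\mathcal L(\mu^\circ,\lambda)=G'$.

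**Step 3.** $G_r(c)\le G'$.

Define $R$ from $\mu^\circ$ as in Lemma 1. Suppose $R_t<0$ with positive probability for some $t$. The multipliers $\lambda_s=j\,1\{R_t<0\}1\{s\ge t\}$ would then make $\mathcal L(\mu^\circ,\lambda)$ unbounded as $j\to\infty$. Hence $R\ge0$, and Lemma 1 makes $\mu^\circ$ the drift of an optimal plan. That plan gives the principal $\mathcal L(\mu^\circ,0)\le G'$. ∎

### Proof of Proposition 2

The zero path gives $J\ge0$, and monotonicity is immediate. The map $m\mapsto w(s)$ is convex, $g$ is convex, and $C$ is convex and increasing. Hence $J$ is concave. For $\varepsilon\in(0,\bar m]$ and all $m$,

$$
m\le\varepsilon+\bar mD(m)/D(\varepsilon). \tag{B.1}
$$

Thus $J(W)\le\varepsilon+\bar mW/D(\varepsilon)$. This gives $J(0)=0$ and continuity at zero. Concavity gives continuity elsewhere.

Let $J$ be differentiable at $W>0$, and put $\lambda=J'(W)$. Use a constant $m$ on $[0,\delta]$, followed by a nearly optimal path for $W-\delta D(m)$. This gives

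$$
J(W)\ge(1-e^{-\delta})\big[m-C(W+g(m))\big]+e^{-\delta}J(W-\delta D(m)).
$$

Rearranging, dividing by $\delta$ and letting $\delta\to0$ gives the inequality in (3.2).

Suppose $\lambda>0$, and take a $\delta^2$-optimal path for $W$. Concavity gives

$$
J(W)-\delta^2\le J(w(0))\le J(W)-\lambda(W-w(0)).
$$

It follows that $w(s)=W-O(\delta)$ on $[0,\delta]$. The part of the path after $\delta$ is worth at most $J(w(\delta))\le J(W)-\lambda\int_0^\delta D(m(s))\,ds$. Therefore

$$
J(W)\le\delta\,\Phi(W,\lambda)+e^{-\delta}J(W)+o(\delta),
$$

which proves equality in (3.2).

Let $W^*\in[0,\infty]$ be the point at which $J$ stops increasing. For almost every $W<W^*$, (3.2) gives $0\le J(W)\le\overline F(W)\le\bar m-C(W)$. Hence $W^*$ is finite. For $W>W^*$, (3.2) gives $J^*\ge\overline F(W)$, so $W^*=0$ would contradict (A.4). Letting $W$ tend to $W^*$ from both sides gives $J^*=\overline F(W^*)$. ∎

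### Proof of Theorem 2(a)

**Step 1.** Bounds from Jensen's inequality.

In the lower environment the safe plan is optimal, and every optimal plan gives the agent $W_0$. Let $\hat m$ be the expected discounted average drift of such a plan. By convexity of $g$ and $C$, its average wage is at least $C(W_0+g(\hat m))$. Hence $\Pi\le\overline F(W_0)$. It remains to construct an environment that enforces the bound $J(W_0)$.

Let $\mathbb E^m$ refer to the law in which the drift is the process $m_t$ of Section 2.2. Define the bounded continuous processes

$$
\pi_t=\mathbb E^m_t\!\int_t^\infty re^{-r(s-t)}(m_s-c_s)\,ds,\qquad
Q_t=\mathbb E^m_t\!\int_t^\infty re^{-r(s-t)}D(m_s)\,ds .
$$

Apply the same argument conditionally, and use also the convexity of $D$. This gives

$$
\pi_t-\lambda Q_t\le\Phi(W_t,\lambda)\quad\text{for all }t\ge0\text{ and }\lambda\ge0. \tag{B.2}
$$

Fix $\varepsilon\in(0,\bar m]$. By (B.1), there is $\delta>0$ such that $Q_t\le\delta$ implies $\pi_t\le2\varepsilon$.

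**Step 2.** Smoothing $J$.

Let $\psi(W)=\int J(W+x)\varphi(x)\,dx$, where $\varphi$ is a smooth density with compact support in $(0,\alpha)$. On $\mathbb R_+$ the function $\psi$ is smooth, bounded, non-negative, non-decreasing and concave. In particular, $W\psi'(W)\le\psi(W)$ and $\psi'\le\psi'(0)<\infty$.

The function $\Phi$ is decreasing in $W$ and convex in $\lambda$, so (3.2) gives $\psi(W)\ge\Phi(W+\alpha,\psi'(W))$. For small $\alpha$ it follows that, for all $W\ge0$,

$$
\Phi(W,\psi'(W))-\varepsilon\le\psi(W)\le J(W)+\varepsilon . \tag{B.3}
$$

For $W\le u(\bar m)$, the left inequality uses uniform continuity of $C$ on compact sets. For larger $W$, it holds because $\Phi\le0$.

**Step 3.** The environment.

Choose $\gamma>0$ with $\gamma\psi'(0)\le\varepsilon$, and let $\vartheta=\inf\{t:Q_t\le\delta\}$. Define

$$
\nu_t=r\,\frac{H(Y_t)+\gamma}{Q_t}\ \text{ for }t<\vartheta,\qquad \nu_t=0\ \text{ for }t\ge\vartheta .
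$$

Under the driftless law $P$, let $\tau$ be the first time that $\int_0^t\nu_s\,ds$ reaches an independent unit exponential variable. The agent observes output and the arrival of $\tau$. In this filtration $X/\sigma$ remains a Brownian motion, and $\tau$ has intensity $\nu$.

Put $T=\tau\wedge\vartheta$. Set $\mu^\circ_t=0$ for $t<T$ and $\mu^\circ_t=m_t$ for $t\ge T$. The agent thus produces nothing while waiting for a discovery, and afterwards produces $m_t$ at the low cost $\hat g(m_t)$. Note that $P^\circ=P$ up to $T$.

We have $\hat\rho=-H(Y)$ before $T$ and $\hat\rho=D(m)$ afterwards. Hence $R_t=Q_t\ge0$ for $t\ge T$. For $t<T$,

$$
R_t\ge\mathbb E_t\int_t^Te^{-r(s-t)}\big[\nu_sQ_s-rH(Y_s)\big]ds=\gamma\,\mathbb E_t\int_t^Tre^{-r(s-t)}ds>0 .
$$

The same holds at stopping times. By Lemma 1, $a^\circ$ is optimal.

Every optimal plan has the same drift. On $\{\zeta<\infty\}$, Lemma 1 gives $R_\zeta=0$. Thus $\zeta\ge T$, and $m_t=0$ for almost every $t>\zeta$. The lemma also gives $\rho=0$ after $\zeta$, so the plan's drift is a maximizer in $H(Y_t)$. The largest maximizer is $m_t=0$. The drift therefore equals $\mu^\circ$ almost everywhere.

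**Step 4.** The principal's payoff.

Wages are non-negative, so $\Pi\le\mathbb E[e^{-rT}\pi_T]$. Apply Itô's formula and (2.1), using $\psi''\le0$, $W\psi'\le\psi$ and $u\ge0$. This gives

$$
\mathbb E[e^{-rT}\psi(W_T)]\le\psi(W_0)-\mathbb E\int_0^Tre^{-rt}\psi'(W_t)H(Y_t)\,dt .
$$

If $T=\vartheta$, then $\pi_T-\psi(W_T)\le2\varepsilon$. If $T=\tau$, then (B.2) and (B.3) give $\pi_T-\psi(W_T)\le\varepsilon+\psi'(W_\tau)Q_\tau$. Since $\tau$ has intensity $\nu$,

$$
\mathbb E\big[e^{-rT}(\pi_T-\psi(W_T))\big]\le2\varepsilon+\mathbb E\int_0^Tre^{-rt}\psi'(W_t)\big(H(Y_t)+\gamma\big)dt .
$$

Adding the last two displays cancels the terms in $H$. We obtain $\Pi\le\psi(W_0)+3\varepsilon\le J(W_0)+4\varepsilon$. Since $\varepsilon$ can be arbitrarily small, this proves (a). ∎

### Proof of Theorem 2(b)

**Lemma 2.** *Let $0=w_0<w_1<\dots<w_n$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Define $f_0=0$ and*

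$$
f_k=\min\{\Phi(w_k,\lambda_k),\ f_{k-1}+\lambda_k(w_k-w_{k-1})\}.
$$

*For every $\varepsilon>0$ there is an $n$-rank ladder $c$ with $W_0(c)\ge w_n$ and $G_r(c)\ge f_n-\varepsilon$ for all sufficiently small $r$.*

*Proof.* Let $m_k$ attain $\Phi(w_k,\lambda_k)$. For $\alpha\in(0,1)$, set

$$
c_k=C(w_k+g(m_k)+\alpha),\qquad z_k=m_k-\alpha .
$$

Choose $b$ so that $(w_k+\alpha)(1-e^{-2\alpha b/\sigma^2})\ge w_k$ for all $k$.

Suppose that, on entering rank $k$, the agent exerts effort $a(m_k)$ until he leaves the rank and zero effort afterwards. In any environment, his output net of the quota is then at least a Brownian motion with drift $\alpha$ and volatility $\sigma$ while he remains in the rank. The conditional probability that he ever leaves is at most $e^{-2\alpha b/\sigma^2}$. His continuation payoff is therefore at least $w_k$. In particular, $W_0(c)\ge w_n$.

Fix an environment and an $\eta$-optimal plan. Put $q_k=\mathbb E^a e^{-r\tau_k}$ and $x_k=q_k-q_{k-1}$. Let $U_k$ and $\Pi_k$ be the contributions of $[\tau_k,\tau_{k-1})$ to the two payoffs. After $\tau_0$, the agent's flow payoff is non-positive and the principal's is non-negative. Comparing the plan with the deviation just described gives

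$$
\sum_{j=1}^kU_j\ge q_kw_k-\eta . \tag{B.4}
$$

During rank $k$, the process $Z_t=b+X_t-X_{\tau_k}-z_k(t-\tau_k)$ starts at $b$ and stays non-negative. Integration by parts gives $\int e^{-rt}dZ_t\ge-b$ over any initial part of the rank. Hence

$$
\mathbb E^a\int_{\tau_k}^{\tau_{k-1}}re^{-rt}(\mu^a_t-m_k)\,dt\ge-\alpha-rb .
$$

Let $y_k\ge0$ be a subgradient of $\hat g$ at $m_k$. Then $h(a_t)\ge\hat g(m_k)+y_k(\mu^a_t-m_k)$, so

$$
\mu^a_t-c_k-\lambda_k\big(u(c_k)-h(a_t)\big)\ge m_k-c_k-\lambda_k\big(w_k+D(m_k)+\alpha\big)+(1+\lambda_ky_k)(\mu^a_t-m_k).
$$

Integrating, and using that $C$ is Lipschitz on compact sets, yields

$$
\Pi_k-\lambda_kU_k\ge x_k(f_k-\lambda_kw_k)-K(\alpha+rb). \tag{B.5}
$$

The constant $K$ is independent of $\alpha$, $b$, $r$, the environment and the plan.

Set $\lambda_{n+1}=0$. Multiply (B.4) by $\lambda_k-\lambda_{k+1}\ge0$ and sum over $k$ to obtain

$$
\sum_k\lambda_kU_k\ge\sum_k\lambda_k\big[x_kw_k+q_{k-1}(w_k-w_{k-1})\big]-\lambda_1\eta .
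$$

Combine this with (B.5) and $\lambda_k(w_k-w_{k-1})\ge f_k-f_{k-1}$. The result is

$$
\Pi(a)\ge\sum_k\big[x_kf_k+q_{k-1}(f_k-f_{k-1})\big]-nK(\alpha+rb)-\lambda_1\eta .
$$

The sum equals $\sum_k(q_kf_k-q_{k-1}f_{k-1})=f_n$. Let $\eta\to0$. Choosing first $\alpha$ and then $r$ small proves the lemma. ∎

To prove (b), take points $w_1<\dots<w_{n-1}$ in $(0,\min\{W,W^*\})$ at which $J$ is differentiable, and put $\lambda_k=J'(w_k)$. Set $w_n=W$ and $\lambda_n=0$. For $k<n$, concavity and (3.2) give

$$
\sum_{j\le k}\lambda_j(w_j-w_{j-1})\le J(w_k)=\Phi(w_k,\lambda_k).
$$

By induction, $f_k$ equals the sum on the left. As the points fill the interval, $f_{n-1}$ tends to $\int_0^{\min\{W,W^*\}}J'=J(W)$. Since $f_n=\min\{\overline F(W),f_{n-1}\}$, Lemma 2 proves (b).

Finally, (a) bounds $F_r(\hat W)$ by $\min\{J^*,\overline F(\hat W)\}=\overline F(\max\{\hat W,W^*\})$. Part (b), applied at $W=\max\{\hat W,W^*\}$, gives convergence to this bound. ∎

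### Proof of Proposition 3

In the lower environment, $h(a_t)=g(\mu^a_t)$. The proof of Lemma 2 therefore applies to that environment with $g$ in place of $\hat g$, so that $\Phi(w,\lambda)$ becomes $\overline F(w)$. Take $n=1$, $w_1$ small and $\lambda_1\ge\overline F(0)/w_1$. This shows that one-rank ladders approach $\overline F(0)$.

By Step 1 in the proof of Theorem 2(a), a contract $c$ earns at most $\overline F(W_0(c))$ in the lower environment. Hence $B_r\to\overline F(0)$. Since $\overline F$ is strictly decreasing, $W_0(c^r)\to0$. Theorem 2(a) then gives $G_r(c^r)\le J(W_0(c^r))\to0$. ∎

### Proof of Theorem 3

**Step 1.** The wage associated with $J$ is strictly increasing.

At a point $W\in(0,W^*)$ where $J$ is differentiable, let $m(W)$ attain $\Phi(W,J'(W))$. It is unique because $C$ is strictly convex, and $m(W)\ge J(W)>0$. Put $v(W)=W+g(m(W))$.

Take two such points $W_1<W_2$, with corresponding $m_i$, $v_i$ and $\lambda_i=J'(W_i)$. We have $\lambda_1>\lambda_2$, since equality would give $J(W_1)>J(W_2)$ by (3.2). Suppose $v_1\ge v_2$. Then $m_1>m_2$, and the one-sided first-order conditions give

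$$
1\ge C'(v_1)g'_-(m_1)+\lambda_1D'_-(m_1)>C'(v_2)g'_+(m_2)+\lambda_2D'_+(m_2)\ge1 .
$$

This contradiction shows that $v$ is strictly increasing.

**Step 2.** Changing utility away from the wages used.

Suppose the theorem fails for some $n$. There are then discount rates $r_j$ and contracts $c^j$, each with at most $n$ wage levels, such that $G_{r_j}(c^j)\to J^*$. Pass to a subsequence along which the corresponding utility levels converge in $[0,\infty]$.

Let $E\subset\mathbb R_+$ consist of $[W^*+g(\bar m)+1,\infty)$ together with small closed intervals around zero and around each finite limit. By Step 1, the intervals can be chosen so that $v(W)\notin E$ for a set of $W$ of positive measure. For large $j$, all utility levels of $c^j$ lie in $E$.

Let $\tilde C$ equal $C$ on $E$ and interpolate linearly across each gap. It is convex and strictly increasing, and $\tilde C>C$ outside $E$. Tildes will denote objects defined with the utility $\tilde C^{-1}$.

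For large $j$, the guarantee of $c^j$ is positive and is the same under both utilities. The first-best bound in Step 1 of the proof of Theorem 2(a) does not use (A.4), so it shows that (A.4) holds for the new utility. Theorem 2(a) now gives $\tilde J^*\ge J^*$. Since $\tilde J\le J$, we have $\tilde J^*=J^*$.

The new first-best profit is at most $\overline F$, so Proposition 2 gives $\overline F(\tilde W^*)\ge J^*=\overline F(W^*)$. Hence $\tilde W^*\le W^*$. Also $J(\tilde W^*)\ge\tilde J(\tilde W^*)=J^*$, so $\tilde W^*\ge W^*$. Thus $\tilde W^*=W^*$.

**Step 3.** Comparing the two equations.

The difference $\Delta=J-\tilde J$ is non-negative and vanishes at $W^*$. For almost every $W<W^*$, let $\tilde m$ attain $\tilde\Phi(W,\tilde J'(W))$, and put $\tilde v=W+g(\tilde m)$. Subtracting the two versions of (3.2) gives

$$
\Delta(W)+\Delta'(W)D(\tilde m)\ge\tilde C(\tilde v)-C(\tilde v)\ge0 . \tag{B.6}
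$$

Fix $w\in(0,W^*)$. On $[w,W^*]$ the function $\Delta$ is Lipschitz, and $\tilde m\ge\tilde J(w)>0$. Therefore $\Delta'\ge-K\Delta$ almost everywhere on this interval, for some constant $K$. The function $e^{KW}\Delta(W)$ is then non-negative, non-decreasing and zero at $W^*$. It follows that $\Delta=0$ on $(0,W^*]$.

Now (B.6) forces $\tilde C(\tilde v)=C(\tilde v)$, so $\tilde v\in E$. It also follows that $\tilde m$ attains $\Phi(W,J'(W))$, so $\tilde v=v(W)$. Thus $v(W)\in E$ for almost every $W\in(0,W^*)$, contrary to the choice of $E$. ∎
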